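# One Set of Noise Samples for Every State: An Integral Test for Monte Carlo Risk Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo (MC) estimates of risk probabilities are usually analyzed one initial state at a time. We ask whether $N$ noise paths, drawn once, can serve all initial states, horizons and system parameters when the only information about the unsafe set is the regularity of the true risk. The answer is an integral test. Let $\omega(r)$ bound the safety probability at distance $r$ from the unsafe set, and consider $\int_0\sqrt{\omega(r)/\log(1/r)}\,dr/r$. If this integral converges and failure times have bounded density, the uniform error is $O(N^{-1/2})$ for every closed unsafe set, and the required number of samples is linear in the dimension. If it diverges, there is an unsafe set for three-dimensional Brownian motion on which MC fails for every $N$. It then reports perfect safety on a dense open subset of a ball where the true risk exceeds 99%.

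**Keywords:** Stochastic safe control; risk probability estimation; common random numbers; uniform convergence.

## 1. Introduction

A safe controller queries risk probabilities at states and parameters that are not known in advance. Wang and Nakahira (2023) motivate their physics-informed estimator PIPE by noting that MC treats each query separately, so its sample count grows with the number of queries. They bound the uniform error of PIPE under a Lipschitz assumption on the true risk.

This suggests a question about their baseline. Suppose that one set of noise paths is reused for every query. *Does regularity of the true risk make the MC map uniformly accurate, and how much regularity is needed?* There are three obstacles.

- *Discontinuous samples.* Each sample is a zero–one function of the initial state, so bounds for Lipschitz losses do not apply.
- *Arbitrary unsafe sets.* The failure events need not have finite VC dimension. If the unsafe set has no interior, no trajectory fails with a positive margin.
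- *Smooth means are not enough in general.* Let $E\subset\mathbb R$ be closed and nowhere dense with positive measure, and let $w_1$ be Gaussian. Then $\mathbb P(x+w_1\in E)$ is positive and analytic in $x$. Yet for any $N$ samples, its empirical estimate vanishes on a dense open set.

We show that hitting events behave better than the last example. A logarithmic modulus of continuity at the boundary already gives the MC rate uniformly, and we find the exact threshold.

## 2. Related Works

### 2.1 Risk probability estimation

Wang and Nakahira (2023) and Wang, Chern and Nakahira (2024) obtain a risk map by combining MC data with a PDE. Their uniform error bounds depend on the training residuals of a network. Our bound depends on the number of samples and uses no PDE solver.

### 2.2 Uniform guarantees for shared samples

Reusing noise is the method of common random numbers, and it underlies the policy search of Ng and Jordan (2000). They prove uniform convergence under Lipschitz and pseudo-dimension assumptions, and show that it can fail for a badly designed simulator.

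For constraint violations, the guarantees we know use one of two kinds of structure. The first is finite combinatorial complexity (Vidyasagar, 2001; Wu et al., 2026). The second is a margin in the constraint (Luedtke and Ahmed, 2008), or more generally two-sided brackets (Ossiander, 1987). We assume neither, and our counterexample uses the ordinary simulator $x+w_t$.

### 2.3 Local times and potential theory

Our integral is a form of the entropy integral of Dudley (1967). Conditions of this type govern the continuity of local times (Barlow, 1988) and of families of additive functionals (Bass and Khoshnevisan, 1992; Marcus and Rosen, 1996). These are the closest works in technique. They concern the continuity of a functional of one path, whereas we must count how many of $N$ hits can disappear together.

We use the classical equilibrium additive functional (see Chung, 1973). The counterexample borrows from the theory of many small obstacles (Rauch and Taylor, 1975) and from martingales on random Cantor sets (Shmerkin and Suomala, 2018).

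## 3. Problem Formulation

Consider the closed-loop system
$$dX=f(X)\,dt+\sigma\,dw,$$
where $\sigma$ is a constant matrix. Parameters $\lambda$ in a compact set $\Lambda$ are included as coordinates with no drift and no noise. The state space is $\mathcal X=\mathbb R^n\times\Lambda\subset\mathbb R^d$.

We assume that $f$ is Lipschitz and choose the time unit so that its constant is at most 1. Solutions driven by the same noise then satisfy
$$|X^x_t-X^{x'}_t|\le e^t|x-x'|.\tag{1}$$

**Definition 1 (Safety probability).** For a nonempty closed set $K\subset\mathcal X$, let $\tau^x=\inf\{t\ge0:X^x_t\in K\}$ and $F(x,T)=\mathbb P(\tau^x>T)$.

With $K=\{\phi\le0\}$, this is the safety probability for the barrier function $\phi$, with contact counted as failure. With $K=\{\phi\ge0\}$, the function $1-F$ is the recovery probability.

The region of interest is $D=\Omega\times[T_0,T_1]$, where $\Omega\subset\mathcal X$ is compact with diameter $R$. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

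**Assumption 1.** For a modulus $\omega$,
$$F(x,t)\le \frac{\omega(\operatorname{dist}(x,K))}{\sqrt t}\qquad (x\in\mathcal X,\ 0<t\le1).$$

**Assumption 2.** For some $M\ge1$, we have $\mathbb P(|\tau^x-T|\le h)\le Mh$ for all $(x,T)\in D$ and $h>0$.

**Remark.** Both assumptions concern the true probability $F$. The factor $t^{-1/2}$ allows for the jump of $F(\cdot,0)$ at the boundary. Assumption 2 holds if $T_0>0$ and $F(x,\cdot)$ is Lipschitz near $[T_0,T_1]$, uniformly in $x\in\Omega$.

## 4. Proposed Method

Draw independent noise paths $w^1,\dots,w^N$. Let $\tau_i^x$ be the failure time obtained from state $x$ with noise $w^i$. The estimator is the usual empirical frequency,
$$\bar F_N(x,T)=\frac1N\sum_{i=1}^N\mathbf 1\{\tau_i^x>T\}.$$
Each query still requires integrating the dynamics, but it requires no new samples. Uniform accuracy matters when the noise paths are recorded disturbances, or when the state or parameter is chosen by optimizing $\bar F_N$.

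Our contribution is a way to analyze this estimator. The danger is that a tiny change of $x$ turns many failures into successes. Since $K$ may have no interior, penetration distance cannot measure how firmly a path has failed. We use instead the increasing part $A$ of the Doob–Meyer decomposition of the discounted risk along the path. This *failure depth* grows only while the path is in $K$.

An exponential inequality (Lemma 5) shows that the total depth of a large group of failing paths cannot be reduced to zero by a small change of $x$.

## 5. Performance Analysis

For a modulus $\omega$, define
$$J(\omega)=\int_0^{1/2}\sqrt{\frac{\min\{1,\omega(r)\}}{\log(1/r)}}\;\frac{dr}{r}.$$
Whether $J(\omega)$ is finite does not change if $\omega$ is multiplied by a constant, or replaced near $0$ by $\max\{\omega(r),\log^{-2}(1/r)\}$. We state the negative result first and then the guarantee.

**Theorem 1.** *Let $\omega$ be a modulus with $J(\omega)=\infty$ and $\omega(r)\ge\log^{-2}(1/r)$ for small $r$. Let $\varepsilon>0$. For the system $dX=dw$ in $\mathbb R^3$, there are a compact set $K$ and a closed ball $\Omega$ disjoint from $K$ such that:*

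1. *Assumptions 1 and 2 hold with a constant multiple of $\omega$ and $D=\Omega\times\{1\}$;*
2. *$F(x,1)\le\varepsilon$ for every $x\in\Omega$;*
3. *almost surely, for every $N$, $\bar F_N(\cdot,1)=1$ on a dense open subset of $\mathbb R^3$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $N\ge1$,*
$$\mathbb E\sup_{(x,T)\in D}|\bar F_N(x,T)-F(x,T)|\le C\sqrt{\frac dN}\left(J(M\omega)+\sqrt{T_1+\log(M(2+R))}\right),$$
*where $C$ is an absolute constant.*

**Corollary 3.** *Suppose in addition that $\omega(r)=Hr^\alpha$, with $H\ge1$ and $0<\alpha\le1$. The uniform error is at most $\varepsilon$ with probability at least $1-\delta$ once*
$$N\ge\frac C{\varepsilon^2}\left[d\left(T_1+\log(2+R)+\frac{\log(2MH)}\alpha\right)+\log\frac1\delta\right].$$

The proofs are in Appendix A. Together the theorems show that there is no intermediate worst-case rate. A modulus either guarantees the rate $N^{-1/2}$ or fails to guarantee convergence.

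## 6. Examples

### 6.1 Brownian motion with a drift parameter

Wang and Nakahira (2023) study $dx=\lambda\,dt+dw$ with target $\{x\ge2\}$ and $\lambda\in[0,2]$. The reflection principle gives Assumption 1 with $\omega(r)=r$. The explicit hitting density gives Assumption 2 for any $T_0>0$. So one sample has error $O(N^{-1/2})$ over all $x\in[-10,2]$, $\lambda\in[0,2]$ and $T\in[T_0,10]$.

### 6.2 Thin and fractal obstacles

Let the noise be nondegenerate and the drift bounded. Suppose that, from distance at most $r\le1$ of $K$, the process hits $K$ before moving $4r$ with probability at least $c>0$. This is the usual capacity density condition. It covers walls of zero thickness and self-similar Cantor dusts of dimension greater than $n-2$.

Iterating over scales gives, at distance $\rho\le r\le 1$,
$$F(x,t)\le C(\rho/r)^a+Cr/\sqrt t$$
for some $a>0$. Taking $r=\sqrt\rho$ gives a Hölder modulus. If $\Omega$ is disjoint from $K$, interior parabolic estimates give Assumption 2. Corollary 3 therefore applies, even when no failure has a positive margin.

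### 6.3 The threshold

Suppose that, near $0$,
$$\omega(r)=\frac1{\log(1/r)\,(\log\log(1/r))^p}.$$
The rate $N^{-1/2}$ holds for $p>2$. For $p\le2$, the uniform error can exceed $0.99$ for every $N$.

## 7. Conclusion

Very little regularity of the true risk is enough for one MC sample to give the whole risk map at the usual rate, and an integral test says exactly how little. The counterexample is a fractal set whose misleading states have small total volume, so it concerns states chosen after seeing the sample. We have not determined whether the test is also sharp for planar Brownian motion, or whether the dependence on $d$ and $T_1$ is optimal.

## Appendix A. Proof of Theorems

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

We build a random Cantor set from thin spherical shells and check the assumptions for every realization. We then show that almost every realization can be avoided by successively smaller shifts of the initial state.

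**Step 1: the set.** Fix a large $\ell_0$ and put
$$\ell_k=25^k\ell_0,\qquad \rho_k=e^{-\ell_k},\qquad \theta_k=\ell_k^{-3},\qquad g_k=\min\{\omega(\rho_{k+1}),1/\ell_k\}.$$
Splitting $J(\omega)$ at the points $\rho_k$ shows that $\sum_k\sqrt{\ell_kg_k}=\infty$.

Let $b_0=1$, let $b_k=g_k-g_{k+1}+\ell_k^{-2}$ for $k\ge1$, and let $B_k=\sum_{j\ge k}b_j$. Then
$$\ell_k^{-2}\le b_k\le B_k\le Cg_k\quad(k\ge1),\qquad \sum_k\sqrt{\ell_kb_k}=\infty.\tag{2}$$
The series diverges because $\sqrt{g_k}\le\sum_{j\ge k}\sqrt{b_j}$ and $\ell_k$ grows geometrically.

Let $S_k=\{\rho_k\le|y|\le(1+\theta_k)\rho_k\}$ and $m_0=\rho_0$. Given $m_k$, define
$$\beta_k=m_k/|S_k|,\qquad s_k^3=\rho_{k+1}b_{k+1}/\beta_k.$$
Let $n_k$ be the number of cubes of the grid $s_k\mathbb Z^3$ contained in $S_k$, and set $m_{k+1}=m_k/n_k$. By induction:

- $s_k$ equals $\rho_k^9$ up to bounded powers of $\ell_k$;
- the cubes fill all but a fraction $O(\rho_k^7)$ of $S_k$;
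- $m_k/\rho_k=b_k(1+O(\theta_k))$.

The origin is the only center of level 0. A center $z$ of level $k$ has one child in each of the $n_k$ cubes of $z+S_k$. The children are independent, and each is uniform among the points at distance at least $\theta_ks_k$ from the boundary of its cube.

Let $K_k$ be the union of the shells $z+S_k$ over the centers of level $k$. Each child's shell lies inside its cube, so these compact sets decrease. Put $K=\bigcap_kK_k$.

**Step 2: potentials.** For a center $z$ of level $k$, let $\mu_z$ be the measure on $K\cap(z+S_k)$ that gives mass $m_j$ to each descendant shell of level $j$. Let $U_z(x)=\int|x-y|^{-1}\mu_z(dy)$. If $z'$ is a child of $z$ nearest to $x$, then
$$U_z(x)=U_{z'}(x)+\beta_k\int_{z+S_k}\frac{dy}{|x-y|}+O(\rho_k).\tag{3}$$
To see this, spread the mass of each child uniformly over its cube. The errors are as follows.

- Cubes at distance at least $2s_k$ from $x$ give a total error at most $Cs_k\beta_k\rho_k$.
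- Boundedly many cubes remain. Their uniform masses, and their children other than $z'$, each contribute at most $Cm_{k+1}/(\theta_ks_k)$.
- The uncovered part of the shell contributes at most $C\beta_k(s_k\rho_k^2)^{2/3}$.
- The density on the cubes is $\beta_k(1+O(\rho_k^7))$.

Each error is $O(\rho_k)$, which proves (3).

By Newton's theorem, the middle term of (3) is at most $m_k/\rho_k$. It is at least $m_k/((1+2\theta_k)\rho_k)$ when $|x-z|\le(1+2\theta_k)\rho_k$. Hence
$$U_z\le B_k+C\theta_k\ \text{ everywhere},\qquad U_z(x)\ge b_k-C\theta_k\ \text{ if }|x-z|\le(1+2\theta_k)\rho_k.\tag{4}$$
For the upper bound, iterate (3) for the measures that are uniform on the shells of a fixed later level. Then pass to the weak limit by lower semicontinuity.

**Step 3: claims 1 and 2.** Fix $p\in K$. Let $z$ be its ancestor of level $j$, and let $\nu_j$ be the exit time from $B(p,\sqrt{\rho_j})$. The function $U_z$ is bounded and harmonic off $K$, and it is at most $\theta_j$ on the boundary of this ball. Optional stopping, (2) and (4) give
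$$\mathbb P_y(\tau>\nu_j)\le\frac{B_{j+1}+C\theta_j}{B_j}\le\frac{B_{j+1}}{B_j}\Big(1+\frac C{\ell_j}\Big)\tag{5}$$
whenever $|y-z|\le(1+2\theta_j)\rho_j$. This includes every $y$ with $|y-p|\le\sqrt{\rho_{j+1}}$.

Now let $p$ be a point of $K$ nearest to $x$, with $\sqrt{\rho_{k+1}}<|x-p|\le\sqrt{\rho_k}$ and $k\ge1$. Then $\nu_{k+1}=0$. The strong Markov property and (5) give
$$\mathbb P_x(\tau>\nu_j)\le CB_k/B_j\qquad(0\le j\le k+1).$$

If $t<\tau\le\nu_0$, there is a largest $j\le k$ with $\nu_j-\nu_{j+1}>2^{-j-1}t$. For this $j$ we have $\nu_{j+1}\le t<\tau$. From any starting point, $\mathbb P(\nu_j>h)\le\sqrt{\rho_j/h}$. Thus, for $t\le1$,
$$F(x,t)\le CB_k+C\sum_{j\le k}\frac{B_k}{B_{j+1}}\sqrt{\frac{2^{j+1}\rho_j}t}\le\frac{CB_k}{\sqrt t}\le\frac{C\omega(|x-p|)}{\sqrt t}.$$
Distances greater than $\sqrt{\rho_1}$ are covered by enlarging the constant. This proves Assumption 1.

Take $\Omega=\bar B(0,\rho_0/2)$. Interior estimates for the heat equation give Assumption 2. By (5) with $j=0$, we have $F(x,1)\le C/\ell_0+\sqrt{\rho_0}$ on $\Omega$. This is at most $\varepsilon$ for large $\ell_0$.

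**Step 4: one shift.** Fix $N$ Brownian paths on $[0,1]$. Almost surely, for all small $r$:

- (a) each piece of duration at most $r$ has diameter at most $r^{1/3}$;
- (b) each such piece is covered by $C/r$ balls of radius $r$;
- (c) the paths together spend time at most $r$ in any ball of radius $r$.

Property (a) is Hölder continuity. For (b), the successive times needed to move a distance $r$ are i.i.d. copies of $r^2$ times a fixed positive variable. More than $C/r$ such moves occur in time $2r$ with probability at most $e^{-c/r}$. For (c), the occupation time of a ball, divided by $r^2$, has a uniform exponential tail. Union bounds and Borel–Cantelli along dyadic $r$ give both claims.

From now on the paths are fixed, $K$ is random, and constants may depend on $N$. Let $K_k^+$ be the open $\theta_k^2\rho_k$-neighborhood of $K_k$, and put
$$a_k(x)=\beta_k\sum_{i=1}^N\int_0^1\mathbf 1\{x+w^i_t\in K_k^+\}\,dt.$$
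If $a_k(x)=0$, continuity shows that all $N$ paths from $x$ avoid $K$.

*Claim.* Let $k$ be large, condition on the levels up to $k$, and suppose that $0<a:=a_k(x)\le2\ell_k$. With probability at least $1-\sqrt{\rho_k}$, there is a shift $|y|\le\rho_k^2$ for which either $a_{k+1}(x+y)=0$ or
$$\sqrt{a_{k+1}(x+y)}\le(1+C\theta_k)\sqrt a-c\sqrt{\ell_kb_{k+1}}.\tag{6}$$

To prove it, abbreviate $\rho=\rho_k$, $r=\rho_{k+1}$, $s=s_k$, $\ell=\ell_k$ and $b=b_{k+1}$. For fixed $|y|\le\rho^2$, write $a_{k+1}(x+y)=\sum_Q\xi_Q$, where $\xi_Q$ is the contribution of the child in cube $Q$. These variables are independent. Put $p_Q=\mathbb P(\xi_Q>0)$. We have
$$\sum_Q\mathbb E\xi_Q\le\bar a:=(1+C\theta_k)a,\qquad \sum_Qp_Q\le\frac{C_0a}b,\qquad p_Q\le\frac12.\tag{7}$$

For the first bound, each child has density at most $(1+C\theta_k)s^{-3}$. Its enlarged shell has volume at most $(1+C\theta_k)m_{k+1}/\beta_{k+1}$, and $m_{k+1}=(1+O(\theta_k))\beta_ks^3$. Only times with $x+w^i_t\in K_k^+$ can contribute. Integrating over these times gives the bound, which holds for every $k$ and every value of $a$.

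For the second bound, cut the paths into pieces of duration between $r/2$ and $r$. By (b), the $2r$-neighborhood of a piece has volume at most $Cr^2$. If a piece shifted by $x+y$ comes within $2r$ of $K_k$, then by (a) its shift by $x$ lies entirely in $K_k^+$. There are at most $2a/(\beta_kr)$ such pieces. Therefore $\sum_Qp_Q\le Car/(\beta_ks^3)=Ca/b$.

For the third bound, the pieces relevant to one cube lie in a ball of radius $\rho^8$. By (c), $p_Q\le Cr\rho^8/s^3\le1/2$.

Set $\gamma=\sqrt{\ell b/(4C_0a)}$, and consider the sum of $\xi_Q$ over any fixed collection of cubes.

- If $\gamma\ge1$, call the sum *good* when it is zero. By (7), this has probability at least $e^{-2\sum p_Q}\ge\sqrt\rho$.
- If $\gamma<1$, call the sum *good* when it is at most $(1-\gamma/2)\bar a$.

In the second case, replace each $\xi_Q$ by zero independently with probability $\gamma$. By Markov's inequality, the modified sum is good with probability at least $\gamma/2$. The likelihood ratio of the modified law has second moment
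$$\prod_Q\Big(1+\frac{\gamma^2p_Q}{1-p_Q}\Big)\le e^{\ell/2}.$$
By Cauchy–Schwarz, the original sum is good with probability at least $\gamma^2\sqrt\rho/4$. Since $\gamma^2\ge c\ell^{-2}$, the probability is at least $\rho^{2/3}$ in both cases.

Now draw $\lceil1/\rho\rceil$ independent uniform shifts in $B(0,\rho^2)$. Call a cube *private* to a shift if the paths meet it under that shift and under no other. Given the shifts, the sums over private cubes are independent. One of them is good, except with probability at most $\exp(-\rho^{-1/3})$.

It remains to exclude contributions from the other cubes. By (b), the paths are covered by $Cs^{-2}$ balls of radius $s$. So a random shift makes them meet a given cube with probability at most $Cs/\rho^6$. By (7), the probability that any shift receives a positive contribution from a nonprivate cube is at most
$$C\rho^{-2}\cdot\frac ab\cdot\frac s{\rho^6}\le\rho\,\ell^{C}.$$
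Outside these two exceptional events, a good private sum equals $a_{k+1}(x+y)$. This proves the claim.

**Step 5: claim 3.** Fix $x$. The first bound in (7), with $y=0$, gives $\sup_k\mathbb Ea_k(x)<\infty$. Thus $a_{k_0}(x)\le\ell_{k_0}$ with probability tending to one as $k_0\to\infty$.

Apply the claim successively at levels $k_0,k_0+1,\dots$, shifting the initial state each time and stopping when the value is zero. Since $\sum\theta_k<\infty$, the values stay below $2\ell_{k_0}$. By (2), inequality (6) cannot hold forever. So, with probability tending to one as $k_0\to\infty$, all $N$ paths avoid $K$ from some state within $2\rho_{k_0}^2$ of $x$.

Take $x$ rational and let $k_0\to\infty$. The set of states from which all paths avoid $K$ is then almost surely dense. It is open because $K$ is closed. By Fubini's theorem, almost every realization of $K$ has this property for almost every noise sequence and every $N$. ∎

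### A.2 Proof of Theorem 2 and Corollary 3

Assume that $J(M\omega)<\infty$, since otherwise there is nothing to prove. All constants in this subsection are absolute. We need three lemmas.

**Lemma 4 (Near misses).** *For $(x,T)\in D$ and $r>0$,*
$$\mathbb P\Big(0<\min_{t\le T}\operatorname{dist}(X^x_t,K)\le r\Big)\le9M\omega(r).$$

*Proof.* Write $\omega=\omega(r)$, and assume $\omega<1$. Let $\nu$ be the first time the path is within $r$ of $K$.

For $\omega^2\le h\le1/4$, Assumption 1 shows that $\tau^x\le\nu+4h$ with conditional probability at least $1/2$. Assumption 2 then gives $\mathbb P(T-h\le\nu\le T)\le8Mh$. This bound is trivial for $h>1/4$.

By the strong Markov property, the probability in the lemma is at most
$$\mathbb E\Big[\min\Big\{1,\frac\omega{\sqrt{(T-\nu)\wedge1}}\Big\};\,\nu\le T\Big]\le\omega+\int_\omega^1\frac{8M\omega^2}{y^2}\,dy\le9M\omega.\qquad∎$$

We next define the failure depth. Fix $0<s\le1$ and put $u(x)=\mathbb E[1-e^{-\tau^x/s}]$. Integrating Assumption 1 in time gives $u(x)\le3\omega(\operatorname{dist}(x,K))/\sqrt s$. Concavity gives $\omega(e^tr)\le e^t\omega(r)$. So the strong Markov property and (1) yield
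$$u(x')-u(x)\le\mathbb E\big[e^{-\tau^x/s}u(X^{x'}_{\tau^x});\,\tau^x<\tau^{x'}\big]\le\frac{3\omega(|x-x'|)}{\sqrt s}.\tag{8}$$

Let a solution $X$ continue after it hits $K$, and let $\tau_t$ be its first visit to $K$ at or after time $t$. Then
$$e^{-t/s}(1-u(X_t))=\mathbb E[e^{-\tau_t/s}\mid\mathcal F_t]$$
is a bounded continuous supermartingale. It is a martingale on $[t,\tau_t]$ for each rational $t$. The Doob–Meyer decomposition therefore gives
$$du(X_t)=dA_t-s^{-1}(1-u(X_t))\,dt+d(\text{local martingale}).\tag{9}$$
Here $A$ is continuous and nondecreasing, $A_0=0$, and $dA$ is supported on $\{t:X_t\in K\}$.

**Lemma 5 (Comparison of depths).** *Let $X,X'$ be solutions with deterministic initial states and the same noise, which stay within distance $r$ on $[0,s]$. Let $A,A'$ be their depths, and let $\zeta$ be independent and uniform on $[0,s]$. Suppose that $\delta\ge3\omega(r)/\sqrt s$, $\kappa\ge1$, $\kappa\delta<\eta$ and $u(X_0)\le\eta$. Then*
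$$\mathbb E\exp(pA_\zeta-qA'_\zeta)\le3e\eta,\qquad\text{where }p=\frac{\kappa-1}{\eta+\kappa\delta},\quad q=\frac\kappa{\eta-\kappa\delta}.\tag{10}$$
*If $X_0\in K$, then for every $\eta>0$,*
$$\mathbb E\exp(-A_\zeta/\eta)\le e\eta.\tag{11}$$

*Proof.* Put $Y=u(X)$, $Y'=u(X')$, $Z=\eta+Y+\kappa(Y'-Y)$ and $E=e^{pA-qA'}$. By (8), $|Y-Y'|\le\delta$ on $[0,s]$. Hence $Z\ge\eta-\kappa\delta>0$ and $Z_0\le3\eta$.

By (9), the finite variation part of $d(e^{-t/s}Z_tE_t)$ is
$$e^{-t/s}E_t\Big[(pZ_t-\kappa+1)\,dA_t+(\kappa-qZ_t)\,dA'_t-\frac{1+\eta}s\,dt\Big].$$
On the support of $dA$ we have $Y=0$, so $Z\le\eta+\kappa\delta$ and the first term is nonpositive. The second term is nonpositive by the lower bound on $Z$. Thus
$$e^{-t/s}Z_tE_t+\frac1s\int_0^te^{-v/s}E_v\,dv$$
is a nonnegative local supermartingale on $[0,s]$. This gives $e^{-1}\mathbb EE_\zeta\le Z_0$, which is (10).

For (11), repeat the argument with $Z=\eta+Y$ and $E=e^{-A/\eta}$. ∎

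We now introduce nets. For $j\ge0$, let $r_j$ be the largest $r\le1/2$ with $M\omega(r)\le2^{-j}$. Choose an $(e^{-T_1}r_j/2)$-net $\Omega_j\subset\Omega$ with at most $(1+4Re^{T_1}/r_j)^d$ points. Let $\pi_jx$ be a point of $\Omega_j$ nearest to $x$. By (1), the paths from $x$ and from every $\pi_lx$ with $l\ge j$ stay within $r_j$ of the path from $\pi_jx$ until time $T_1$.

Let $\mathcal T_j\subset[T_0,T_1]$ be a grid containing both endpoints, with spacing at most $2^{-j}/M$ and at most $2+2^jMT_1$ points. Put
$$v_j=j+2+\log\big(|\Omega_j||\Omega_{j+1}||\mathcal T_j||\mathcal T_{j+1}|\big),\qquad \Gamma=\sum_{j\ge0}\sqrt{2^{-j}v_j}.$$
For $r\le1/2$ we have $\sum_{j:r_j<r}2^{-j/2}\le C\sqrt{\min\{1,M\omega(r)\}}$. Integrating against $dr/(r\sqrt{\log(1/r)})$ gives
$$\Gamma\le C\sqrt d\Big(J(M\omega)+\sqrt{T_1+\log(M(2+R))}\Big).\tag{12}$$

Fix $k\ge0$, $z\in\Omega_k$ and $T\in[T_0,T_1]$. Let $\mathcal G$ be generated by the times $\tau_i^z\wedge T$ and the noise paths stopped at these times. Given $\mathcal G$, the subsequent noises are independent Brownian motions.

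**Lemma 6 (Few failures can be removed together).** *Let $G$ be a $\mathcal G$-measurable set of $n$ indices, each with $\tau_i^z\le T-s$. Let*
$$S_G=\max_{x:\,\pi_kx=z}\#\{i\in G:\tau_i^x>T\}.$$
*Then $\mathbb P(S_G\ge m\mid\mathcal G)\le2e^{-m/2}$ for every integer*
$$m\ge C\left(\frac{n2^{-k}}{M\sqrt s}+\Gamma\sqrt{\frac n{M\sqrt s}}\right).$$

*Proof.* We may assume $1\le m\le n$. Put $\eta=m/n$, and for $j\ge k$ put
$$\delta_j=\frac{3\cdot2^{-j}}{M\sqrt s},\qquad \epsilon_j=\sqrt{\frac{(4+v_j/m)\delta_j}\eta},\qquad \kappa_j=\frac{4+v_j/m}{\epsilon_j}.$$
Then $\kappa_j\delta_j/\eta=\epsilon_j$ and $1/\kappa_j\le\epsilon_j/4$. For large $C$, the hypothesis on $m$ gives $\delta_k\le\eta$ and $\sum_{j\ge k}\epsilon_j\le1/400$.

Restart time for path $i$ at $\tau_i^z$, and draw independent uniform times $\zeta_i\in[0,s]$. For a net point $y$, let $A_i(y)$ be the depth accumulated by the path from $y$ during $[\tau_i^z,\tau_i^z+\zeta_i]$. For $I\subset G$ with $|I|=m$, put
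$$a_I(y)=\frac1{m\eta}\sum_{i\in I}A_i(y).$$
There are at most $(e/\eta)^m$ such sets $I$.

*The depth at $z$ is large.* Apply (11) with $\eta/100$ in place of $\eta$. By Markov's inequality and a union bound,
$$a_I(z)>1/100\quad\text{for every }I,\tag{13}$$
except with probability at most $(e/\eta)^me^m(e\eta/100)^m\le e^{-m}$.

*The depth changes little along a link.* Consider a pair $(y,y')=(\pi_jx,\pi_{j+1}x)$ with $j\ge k$ and $\pi_kx=z$. At the restart time, the path from $y$ is within $r_k$ of $K$, so its value of $u$ is at most $\delta_k\le\eta$. Thus (10) applies with $\delta_j$ and $\kappa_j$. It gives
$$m\eta\,\big(p\,a_I(y)-q\,a_I(y')\big)\le v_j+4m\quad\text{for every }I,$$
except with probability at most $(3e^2)^me^{-v_j-4m}\le e^{-v_j-m/2}$.

Our choice of $\kappa_j$ gives $q/p\le1+3\epsilon_j$ and $(4+v_j/m)/(p\eta)\le3\epsilon_j$. The last display therefore implies
$$1+a_I(y)\le(1+3\epsilon_j)\big(1+a_I(y')\big).\tag{14}$$
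There are at most $e^{v_j-j-2}$ pairs at level $j$. Hence (13) and all the inequalities (14) hold together with probability at least $1-2e^{-m/2}$.

On this event, suppose that some $x$ with $\pi_kx=z$ has $\tau_i^x>T$ for all $i$ in a set $I$ of size $m$. Since $K$ is closed, these paths stay a positive distance from $K$ on $[0,T]$. So $a_I(\pi_jx)=0$ for large $j$. Iterating (14) gives $a_I(z)\le e^{3/400}-1<1/100$, which contradicts (13). ∎

**Proof of Theorem 2.** By (12), it suffices to bound the expected error by $C\Gamma/\sqrt N$. We may assume $\Gamma\le\sqrt N$. Choose $k$ with
$$\Gamma/\sqrt N\le2^{-k}<2\Gamma/\sqrt N.$$
Then $\sum_{j\le k}v_j\le2^k\Gamma^2\le\Gamma\sqrt N$.

We use the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Section 2.2). Take at most $e^v$ averages, where $v\ge1$. Suppose each is an average of $N$ i.i.d. variables bounded by 1 with second moment at most $b$. Then the expected largest deviation from the mean is at most $C(\sqrt{bv/N}+v/N)$.

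*The error on the net.* Project a point of $\Omega_k\times\mathcal T_k$ onto the nets of levels $0,\dots,k$. By Lemma 4 and Assumption 2, the safety indicators at levels $j$ and $j+1$ differ with probability at most $20\cdot2^{-j}$. Summing the increments gives
$$\mathbb E\max_{\Omega_k\times\mathcal T_k}|\bar F_N-F|\le C\sum_{j\le k}\Big(\sqrt{2^{-j}v_j/N}+v_j/N\Big)\le C\Gamma/\sqrt N.\tag{15}$$

*Successes that become failures.* If $\tau_i^x\le T<\tau_i^{\pi_kx}$, the path from $\pi_kx$ has a near miss at distance at most $r_k$. Consider the fraction of paths with such a near miss, maximized over $\Omega_k\times\mathcal T_k$. By Lemma 4 and the maximal inequality, its expectation is at most
$$C(2^{-k}+v_k/N)\le C\Gamma/\sqrt N.\tag{16}$$

*Failures that become successes.* Fix $(z,T)\in\Omega_k\times\mathcal T_k$ and put
$$S(z,T)=\max_{x:\,\pi_kx=z}\#\{i:\tau_i^z\le T<\tau_i^x\}.$$
For $s=1,\frac12,\frac14,\dots$, let $G_s=\{i:s\le(T-\tau_i^z)\wedge1<2s\}$ and $n_s=|G_s|$. Since $\mathbb P(\tau^z=T)=0$, we have $S(z,T)\le\sum_sS_{G_s}$ almost surely. The summands are independent given $\mathcal G$.

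Let $\gamma_s=\min\{1,2^{-k}M^{-1}s^{-3/4}\}$. If $\gamma_s=1$, we use the trivial bound $S_{G_s}\le n_s\gamma_s$. There are at most $2k$ other values of $s$. For these, the arithmetic–geometric mean inequality bounds the threshold in Lemma 6 by $C(n_s\gamma_s+2^k\Gamma^2s^{1/4})$. Hence
$$\log\mathbb E\big[e^{S_{G_s}/4}\mid\mathcal G\big]\le C\big(1+n_s\gamma_s+2^k\Gamma^2s^{1/4}\big).$$
Summing over $s$ gives
$$\log\mathbb E\big[e^{S(z,T)/4}\mid\mathcal G\big]\le C\sum_sn_s\gamma_s+C2^k\Gamma^2.$$

Assumption 2 gives $\mathbb E[((T-\tau^z)\wedge1)^{-3/4};\,\tau^z\le T]\le4M$. So $\sum_sn_s\gamma_s$ is a sum of $N$ i.i.d. variables in $[0,1]$, each with mean at most $8\cdot2^{-k}$. It follows that
$$\log\mathbb Ee^{S(z,T)/4}\le C(N2^{-k}+2^k\Gamma^2)\le C\Gamma\sqrt N.$$
There are at most $e^{v_k}$ pairs $(z,T)$, so Jensen's inequality yields
$$\mathbb E\max_{z,T}S(z,T)/N\le C\Gamma/\sqrt N.\tag{17}$$

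Finally, Lemma 4 gives $|F(x,T)-F(\pi_kx,T)|\le9\cdot2^{-k}$. Together with (15)–(17), this proves the bound on $\Omega\times\mathcal T_k$. Both $F$ and $\bar F_N$ are monotone in $T$, and $F$ changes by at most $2^{-k}$ between adjacent grid times. The bound therefore extends to all of $D$. ∎

**Proof of Corollary 3.** For $\omega(r)=Hr^\alpha$, the substitution $y=\log(1/r)$ gives $J(M\omega)\le C\sqrt{\log(2MH)/\alpha}$. Changing one noise path changes the uniform error by at most $1/N$. By McDiarmid's inequality, the error exceeds its mean by more than $\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$. Theorem 2 bounds the mean. ∎
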